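# A Short Proof of Closed-Loop Informativeness Conditions for ARMAX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data collected under feedback need not determine a model of the plant. Hu, Zachariah, Wigren and Stoica showed that, for a scalar ARMAX system under a stabilizing linear controller, the noise alone gives informative data if a certain integer $\gamma$, computed from the orders and the delay, is negative. We prove this theorem, including the boundary case $\gamma=0$, by one elimination and one degree count. The same identity treats discrete-valued probing when the innovations are independent and continuously distributed. With zero reference and no controller pole on the unit circle, a bounded probing signal of this kind suffices if it is persistently exciting of order $\gamma$. Without the restriction on the poles this statement is false, and we give a corrected order.

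## 1 Introduction

A prediction error method can recover a system only if the data distinguish between the candidate models [5, 8]. Feedback can prevent this, since it imposes a second linear relation on the input and the output. It has long been known that a controller of high order, or a long delay, removes the ambiguity [7], [8, Complement C10.1].

Gevers et al. [2, 3] quantified the trade-off between controller order and external excitation. Related conditions are available for routine operating data [6] and for multivariable systems [1]. For ARMAX models, a complication is that the noise polynomial may share factors with the closed-loop characteristic polynomial.

The closest work is that of Hu, Zachariah, Wigren and Stoica [4]. Their main informativeness result [4, Theorem 1] extends the condition of [3] to allow such factors and an input delay. Its proof extracts the shared factors for each of two competing models and compares what remains. A companion result [4, Theorem 2] concerns discrete-valued probing signals that may depend on the noise.

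We show that the shared factors never have to be examined. The contributions are:

- A short, self-contained proof of [4, Theorem 1] in its full generality.
- A proof, from the same identity, of a corrected form of [4, Theorem 2] for independent, continuously distributed innovations. For zero reference, the required excitation order is unchanged unless the controller has poles on the unit circle.
- Two examples. The first shows that [4, Theorem 2] is false as stated, because of such poles. The second shows that uncorrelated innovations are not enough for that theorem.

The feasibility analysis and the closed-form design rule of [4] are separate matters and are not revisited.

Section 2 fixes the setting, Section 3 contains the proofs, and Section 4 gives the examples.

*Notation:* We write $z=q^{-1}$ for the backward shift. Polynomials in $z$ are real, and $\deg 0=-\infty$. Signals are indexed by $t\in\mathbb Z$ and have uniformly bounded second moments. An equality between signals holds almost surely at every $t$.

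## 2 Problem formulation

The measured output $y$ and the total plant input $u$ satisfy

$$
Ay=z^{n_d}Bu+Ce. \tag{1}
$$

The delay $n_d\ge0$ is fixed. A *model* is a triple $(A,B,C)$ of polynomials of degrees at most $n_a,n_b,n_c$, where $n_b\ge1$, with

$$
A(0)=C(0)=1,\qquad B(0)=0.
$$

**Assumption 1 (White noise).** The innovations $e_t$ are uncorrelated, with zero mean and variance $\lambda>0$.

**Assumption 2 (Invertibility).** In every model, $C$ has no zero in $|z|\le1$, so $1/C$ is a stable filter.

The input is $u=K(r-y)+d$, where $K=L/M$ is the controller, $r$ is a deterministic reference and $d$ is a probing signal. Thus

$$
Ly+Mu=w,\qquad w\triangleq Md+Lr. \tag{2}
$$

**Assumption 3 (Controller).** The polynomials $L$ and $M$ are coprime and have degrees $n_\ell\ge0$ and $n_m\ge0$, with $M(0)=1$. The closed loop is exponentially stable.

Stability is needed only to ensure that the signals exist. Assumptions 1–3 are in force throughout.

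**Definition 1 (Informativeness [4, 5]).** The prediction error of a model is $(Ay-z^{n_d}Bu)/C$. The data are *informative* if any two models with the same prediction error satisfy

$$
A_1/C_1=A_2/C_2\quad\text{and}\quad B_1/C_1=B_2/C_2.
$$

Neither model has to be the true system. If $A_i,B_i,C_i$ have no common factor, as assumed in [4], then $C_i$ is the normalized least common denominator of $A_i/C_i$ and $B_i/C_i$. The two models then have identical coefficients.

The conditions of [4] are expressed through the integer

$$
\gamma\triangleq\min\bigl(n_c,\ \max(n_a+n_m,\ n_b+n_\ell+n_d)\bigr)+\kappa,
$$

where

$$
\kappa\triangleq\min(n_a-n_\ell-n_d,\ n_b-n_m).
$$

The inner maximum equals $n_a+n_b-\kappa$, so

$$
\gamma=\min(n_c+\kappa,\ n_a+n_b). \tag{3}
$$

## 3 Analysis

Two models with the same prediction error yield a linear relation between $y$ and $u$. We show that it must be a polynomial multiple of the controller relation (2), and then that the multiplier is zero.

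### 3.1 Informativeness without probing

The following statement contains [4, Theorem 1], which assumes $\gamma<0$.

**Theorem 1.** *If $r=d=0$ and $\gamma\le0$, then the data are informative.*

**Proof.** Take two models with the same prediction error and put

$$
X=A_1C_2-A_2C_1,\qquad Y=B_1C_2-B_2C_1.
$$

We must show that $X=Y=0$. Multiplying the equality of the prediction errors by $C_1C_2$ gives

$$
Xy=z^{n_d}Yu. \tag{4}
$$

Let $D=MX+z^{n_d}LY$. Elimination between (2) and (4) gives $Dy=z^{n_d}Yw$ and $Du=Xw$. Applying $D$ to (1), we obtain

$$
\boxed{\,CD\,e=z^{n_d}(AY-BX)\,w.\,} \tag{5}
$$

Here $w=0$. A nonzero polynomial applied to white noise produces a signal of positive variance, so $D=0$.

Since $M$ is coprime to $z^{n_d}L$, the equation $D=0$ implies that

$$
X=-z^{n_d}LT,\qquad Y=MT \tag{6}
$$

for some polynomial $T$. From $Y(0)=0$, $\deg X\le n_a+n_c$ and $\deg Y\le n_b+n_c$, we get

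$$
T(0)=0,\qquad \deg T\le n_c+\kappa. \tag{7}
$$

As $\gamma\le0<n_a+n_b$, (3) gives $n_c+\kappa\le0$. Hence $T=0$, and so $X=Y=0$. ∎

**Remark 1.** The concluding use of coprimeness and degrees is classical [3, 7, 8], and it also ends the proof in [4]. There it is preceded by an expansion in closed-loop transfer functions, two greatest common divisors, and a mutual divisibility argument for their cofactors. Formula (3) explains why the factorizations can be dropped. They lower the degree bound from $n_c+\kappa$ to $\gamma$, but these two numbers agree whenever $\gamma\le0$.

### 3.2 Informativeness with probing

**Definition 2 (Persistent excitation).** A signal $s$ is *persistently exciting of order $n$* if $P=0$ is the only polynomial with

$$
P(0)=0,\qquad \deg P\le n,\qquad Ps=0.
$$

For $n\le0$ this is no restriction. For $n\ge1$ it follows from the usual requirement [4, 8] that $(s_{t-1},\dots,s_{t-n})$ have a positive definite second-moment matrix. The two conditions are equivalent for stationary signals.

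**Assumption 4 (Continuous noise, discrete probing).** The $e_t$ are independent and have continuous distributions. Each $d_t$ takes its values in a nonrandom countable set.

The dependence between $d$ and $e$ is unrestricted. The idea of contrasting a discrete probing signal with continuous noise is taken from [4].

**Theorem 2.** *Under Assumption 4, the data are informative if $w=Md+Lr$ is persistently exciting of order $\gamma$.*

**Proof.** We keep the notation above, noting that (5) was derived for arbitrary $w$. At each time, its right-hand side takes countably many values. If $D\ne0$, its left-hand side is a nontrivial finite linear combination of independent continuous variables, and so has no atoms. Hence $D=0$, and (6) and (7) follow as before.

Substituting (6) into (4) gives

$$
Tw=T(Ly+Mu)=0.
$$

If $\gamma=n_c+\kappa$, then (7) and persistent excitation give $T=0$.

Otherwise $\gamma=n_a+n_b$. The polynomial $W=A_2B_1-A_1B_2$ then satisfies $W(0)=0$, $\deg W\le\gamma$ and

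$$
C_1W=A_1Y-B_1X=(A_1M+z^{n_d}B_1L)\,T.
$$

Since $Tw=0$ and $C_1$ is invertible, $Ww=0$, and therefore $W=0$. The factor in parentheses has constant term $1$, so again $T=0$. In both cases (6) gives $X=Y=0$. ∎

We next express the excitation condition in terms of $d$.

**Corollary 1.** *Let Assumption 4 hold, with $d$ bounded and $r$ constant. Put $N=M$ if $r=0$, and $N=(1-z)M$ otherwise. Let $\mu$ be the number of distinct zeros of $N$ on the unit circle. If $d$ is persistently exciting of order $\gamma+\mu$, then the data are informative.*

**Proof.** Suppose that $Pw=0$, with $P(0)=0$ and $\deg P\le\gamma$. Then $N(Pd)=0$. Every solution on $\mathbb Z$ of the recurrence $Nx=0$ has the form

$$
x_t=\sum_{N(\zeta)=0}p_\zeta(t)\,\zeta^{-t}
$$

with complex polynomials $p_\zeta$. It is bounded only if $p_\zeta$ is constant for $|\zeta|=1$ and zero for $|\zeta|\ne1$.

Applying this to the sample paths of $Pd$ gives $N_0Pd=0$, where $N_0$ is the product of $z-\zeta$ over the $\mu$ distinct zeros on the circle. The real polynomial $N_0P$ vanishes at $0$ and has degree at most $\gamma+\mu$, so $P=0$. Thus $w$ is persistently exciting of order $\gamma$, and Theorem 2 applies. ∎

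**Remark 2.** In [4, Theorem 2], order $\gamma$ is asserted to suffice for every admissible controller. Corollary 1 confirms this when $r=0$ and $M$ has no zero on the unit circle. For a PI controller, it gives order $\gamma+1$ at any constant reference. If $d$ is persistently exciting of every order, the controller poles play no role.

**Remark 3.** For quasi-stationary signals, one may prefer to read $x=x'$ in Definitions 1 and 2 as

$$
\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E(x_t-x_t')^2=0.
$$

Sums and stable filters preserve this relation, so the proof of Theorem 1 is unchanged. Theorem 2 also carries over if, in addition, the $e_t$ are identically distributed, $r$ is constant and all $d_t$ lie in one finite set. The right-hand side of (5) then lies in a fixed finite set $F$. If $D\neq0$, the mean-square distance from $(CDe)_t$ to $F$ is a positive constant, which contradicts (5).

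## 4 Examples

In both examples $r=0$, Assumptions 1–3 hold, and $A,B,C$ have no common factor. The innovations are continuously distributed, and $d$ is stationary and takes finitely many values.

### 4.1 Effect of controller poles on the unit circle

Fix $m\ge1$ and let

$$
L=1,\quad M=1-z^m,\quad n_a=1,\quad n_b=m+1,\quad n_c=n_d=0.
$$

Then $\gamma=1$ and $\mu=m$. Consider the models

$$
A_a=1+az,\qquad B_a=1-A_aM,\qquad C_a=1,\qquad a\in\mathbb R.
$$

Take any one of them as the plant, with independent Gaussian innovations. The loop is stable, since its characteristic polynomial is $A_aM+B_aL=1$.

Let $\tau$ be uniform on $\{0,\dots,m-1\}$. Set $d_t=1$ if $t\equiv\tau\pmod m$, and $d_t=0$ otherwise. The second-moment matrix of $m$ consecutive samples is $I/m$, so $d$ is persistently exciting of order $m=\gamma+\mu-1\ge\gamma$.

However, $w=Md=0$, and the closed-loop signals are $y=Me$ and $u=-e$. Every model in the family has the prediction error

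$$
A_ay-B_au=(A_aM+B_a)e=e.
$$

The data are therefore not informative. This contradicts [4, Theorem 2] as stated, and shows that the order $\gamma+\mu$ in Corollary 1 cannot be lowered in general. For $m=1$, the example is an integrator rejecting a constant probing signal.

### 4.2 Effect of dependent innovations

Let $v_t$ be independent and uniform on $\{-1,1\}$, and put

$$
d=(z-\tfrac12)v,\qquad C=1-\tfrac12z,\qquad e=C^{-1}d.
$$

The filter from $v$ to $e$ has modulus one on the unit circle, so the $e_t$ are uncorrelated with unit variance. Moreover,

$$
e_t=-\tfrac12v_t+\tfrac34\sum_{k\ge0}2^{-k}v_{t-1-k}.
$$

The sum is uniform on $[-2,2]$ and independent of $v_t$, so $e_t$ has a density. The signal $d$ takes four values. Its spectrum is positive, so it is persistently exciting of every order.

Now take $n_a=n_d=0$, $n_b=n_c=1$, $A=L=M=1$ and $B=bz$ with $0<|b|<1$. The loop is stable, with $\gamma=1$ and $\mu=0$. Equations (1) and (2) are solved by $y=d$ and $u=0$, so models that differ only in $b$ cannot be distinguished. Thus the white noise in [4, Theorem 2] cannot be taken to be merely uncorrelated.

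## 5 Conclusion

The order condition of [4] for informativeness without probing follows from the identity (5) and a degree count, whatever factors the noise polynomial shares with the closed loop. For independent continuous innovations and discrete-valued probing, the same identity shows that it suffices for $Md+Lr$ to be persistently exciting of order $\gamma$. When this condition is transferred to a bounded probing signal at constant reference, the order $\gamma+\mu$ accounts for the excitation that the controller or the reference can cancel.

## References

[1] K. Colin, X. Bombois, L. Bako, and F. Morelli. Closed-loop identification of MIMO systems in the prediction error framework: Data informativity analysis. *Automatica*, 121, 2020.

[2] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković. Identification and the information matrix: How to get just sufficiently rich? *IEEE Transactions on Automatic Control*, 54(12):2828–2840, 2009.

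[3] M. Gevers, A. S. Bazanella, and L. Mišković. Informative data: How to get just sufficiently rich? In *Proc. 47th IEEE Conference on Decision and Control*, 2008.

[4] J. Hu, D. Zachariah, T. Wigren, and P. Stoica. Recursive experiment design for closed-loop identification of ARMAX systems with output perturbation limits. arXiv:2508.18813, 2025.

[5] L. Ljung. *System Identification: Theory for the User*. Prentice Hall, 2nd edition, 1999.

[6] Y. A. W. Shardt and B. Huang. Closed-loop identification condition for ARMAX models using routine operating data. *Automatica*, 47(7), 2011.

[7] T. Söderström, I. Gustavsson, and L. Ljung. Identifiability conditions for linear systems operating in closed loop. *International Journal of Control*, 21(2), 1975.

[8] T. Söderström and P. Stoica. *System Identification*. Prentice Hall, 1989.
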